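# Perfect tensor powers of a proper cone

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lyapunov rank $\beta(K)$ of a proper cone $K$ in $\mathbb{R}^n$ counts the independent bilinear equations that hold on its complementarity set, and $K$ is *perfect* exactly when $\beta(K)\ge n$. By a *$k$th tensor power* of $K$ we mean any closed convex cone between the minimal and the maximal tensor products of $k$ copies of $K$. We prove that $K$ has a perfect tensor power of every order if and only if it is isomorphic to a direct sum of cones of complex Hermitian positive semidefinite matrices. A single order $k\ge 6n\ln n$ already decides this. For any other proper cone, every $k$th tensor power has Lyapunov rank less than $n^3(n-\frac12)^k$, although its dimension is $n^k$. No self-duality, homogeneity or other symmetry is assumed. We also obtain a sharp upper bound for the Lyapunov rank of a tensor product of arbitrary proper cones.

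**Keywords** Lyapunov rank · Perfect cone · Tensor product · Positive semidefinite cone

## 1 Introduction

Consider a proper (closed, convex, pointed and solid) cone $K$ in $\mathbb{R}^n$ with dual $K^*$. The optimality conditions of a linear program over $K$ ask for a point of the complementarity set

$$C(K):=\{(x,s)\in K\times K^*:\langle x,s\rangle=0\}.$$

If the bilinear equation $\langle Ax,s\rangle=0$ holds throughout $C(K)$, the matrix $A$ is called *Lyapunov-like* on $K$. These matrices make up a space $\mathrm{LL}(K)$, and $\beta(K):=\dim \mathrm{LL}(K)$ is the *Lyapunov rank*. This invariant is due to Rudolf et al. [15]. Gowda and Tao [6] call $K$ *perfect* if $n$ independent equations of this kind cut $C(K)$ out of $K\times K^*$, so that the optimality conditions become a square system.

Orlitzky and Gowda [14] proved that $K$ is perfect if and only if $\beta(K)\ge n$, and that $\beta(K)\le (n-1)^2$ for $n\ge3$. The optimal bound $(n^2-n+2)/2$ was later found by Orlitzky [13]. The hope expressed in [14] is that the perfect cones include further cones as well behaved as those of linear and semidefinite programming. However, perfectness of a single cone says little about its shape. Irreducible perfect cones that are not symmetric appear in [9] and [16], and for $n\ge6$ rotations alone make the cone over any convex body of revolution perfect.

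The nonnegative orthants and the cones $\mathcal H^p_+$ of complex Hermitian positive semidefinite $p\times p$ matrices have a second property: each family is closed under Kronecker products. We ask which perfect cones can be kept perfect under tensor products, allowing *any* cone between the minimal and the maximal product. Our main result, Theorem 2, says that the direct sums of the cones $\mathcal H^p_+$ are the only ones. (The orthants are included, as $\mathcal H^1_+$ is a half-line.) For every other proper cone, the ratio of Lyapunov rank to dimension decays exponentially along any sequence of tensor powers. Thus a count of bilinear equations characterizes the positive cones of finite-dimensional $C^*$-algebras. Along the way we prove a sharp bound, Theorem 1, which for a tensor product $M$ of two irreducible proper cones reads

$$\beta(M)+1\le \tfrac12\,(\beta(K_1)+1)(\beta(K_2)+1).$$

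For polyhedral cones, Orlitzky [12] computed the Lyapunov rank of the cone of positive operators, which is a maximal tensor product. The other closely related work comes from the foundations of quantum theory, where our tensor products are called locally tomographic composites. Hanche-Olsen [7], Barnum and Wilce [2], and the recent preprint [20, Theorem S5.25] use them to single out the complex matrix cones among *symmetric* cones. Barnum, Ududec and van de Wetering [1] start instead from homogeneity and transitivity on pure states. The papers [4], [11] and [8] treat products of second-order cones that are invariant under a transitive rotation group of each factor. From these three papers we borrow the idea of expanding a positivity constraint to first and second order. In our results the factors are arbitrary proper cones, and the product need not inherit any of their automorphisms.

## 2 Preliminaries

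Cones are proper cones in finite-dimensional real inner product spaces, and $\operatorname{End}(V)$ carries the trace inner product. We use the following facts from [6] and [15].

- $\mathrm{LL}(K)$ is the orthogonal complement of $\{sx^T:(x,s)\in C(K)\}$.
- $\mathrm{LL}(K)$ is the Lie algebra of the automorphism group of $K$. Thus $A\in\mathrm{LL}(K)$ if and only if $e^{tA}K=K$ for all real $t$.
- The Lyapunov-like matrices on a direct sum are the block-diagonal matrices with Lyapunov-like blocks.
- The real and complex positive semidefinite cones have $\beta(\mathcal S^p_+)=p^2$ and $\beta(\mathcal H^p_+)=2p^2-1$.

A cone is *irreducible* if it is not a direct sum of two nonzero cones. Every cone $K$ is a direct sum of irreducible ones, whose number we denote by $m(K)$. If $K$ is irreducible and all its extreme vectors are eigenvectors of $A$, then $A$ is a multiple of $I$, as one sees by grouping these vectors according to their eigenvalues [10]. A cone is *homogeneous* if its automorphisms act transitively on its interior, and *symmetric* if it is also self-dual for some inner product.

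Given cones $K_i\subseteq V_i$ for $i=1,\dots,k$, put $E:=V_1\otimes\cdots\otimes V_k$ and

$$K_{\min}:=\operatorname{convcone}\{x_1\otimes\cdots\otimes x_k:x_i\in K_i\},$$

$$K_{\max}:=\{z\in E:\langle z,s_1\otimes\cdots\otimes s_k\rangle\ge0\text{ for all }s_i\in K_i^*\}.$$

A *tensor product* of $K_1,\dots,K_k$ is a closed convex cone $M$ with $K_{\min}\subseteq M\subseteq K_{\max}$. Such a cone is proper. When all the $K_i$ equal $K$, we call $M$ a *$k$th tensor power* of $K$. For an empty list of factors we take $E=\mathbb R$ and $K_{\min}=K_{\max}=\mathbb R_+$. Neither these cones nor the spaces $\mathrm{LL}(K_i)$ depend on the inner products of the $V_i$, so we may choose the inner products freely.

We call $Y\in\operatorname{End}(E)$ *admissible* if

$$e^{tY}K_{\min}\subseteq K_{\max}\quad\text{for all }t\in\mathbb R.$$

A subspace is admissible if all its elements are. For every tensor product $M$, the space $\mathrm{LL}(M)$ is admissible. All our upper bounds will be proved for admissible subspaces.

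## 3 An upper bound for the Lyapunov rank of a tensor product

**Theorem 1** *Every tensor product $M$ of proper cones $K_1,\dots,K_k$ satisfies*

$$\beta(M)\le 2\prod_{i=1}^k\frac{\beta(K_i)+m(K_i)}2-\prod_{i=1}^k m(K_i).\tag{1}$$

*If each $K_i$ is a direct sum of complex positive semidefinite cones, then some $M$ attains equality.*

We prepare the proof with three lemmas. For second-order cones, the first is the first-order constraint of [4], [8] and [11].

**Lemma 1** *Every admissible $Y$ lies in $\mathrm{LL}(K_1)\otimes\cdots\otimes\mathrm{LL}(K_k)$.*

*Proof* Take $(x_1,s_1)\in C(K_1)$, and $(x_i,s_i)\in K_i\times K_i^*$ for $i\ge2$. The function

$$t\mapsto\langle e^{tY}(x_1\otimes\cdots\otimes x_k),\,s_1\otimes\cdots\otimes s_k\rangle$$

is nonnegative and vanishes at $0$, so its derivative vanishes there. Hence $Y$ is orthogonal to $s_1x_1^T\otimes\cdots\otimes s_kx_k^T$. For $i\ge2$ the matrices $s_ix_i^T$ span $\operatorname{End}(V_i)$. Therefore $Y\in \mathrm{LL}(K_1)\otimes\operatorname{End}(V_2)\otimes\cdots\otimes\operatorname{End}(V_k)$. The same holds in every position, and we intersect the $k$ resulting spaces. □

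**Lemma 2** *Let $K$ be irreducible. There are finitely many pairs $(x_j,s_j)\in C(K)$ such that, with $\ell(X):=\sum_j\langle Xx_j,s_j\rangle$, the form $(A,B)\mapsto\ell(AB)$ on $\mathrm{LL}(K)$ is symmetric and positive semidefinite with kernel $\mathbb RI$.*

*Proof* Choose the pairs so that the $s_jx_j^T$ span $\mathrm{LL}(K)^\perp$. Each form $\langle ABx_j,s_j\rangle$ is symmetric on $\mathrm{LL}(K)$, because $AB-BA\in\mathrm{LL}(K)$. It is positive semidefinite, because

$$0\le\langle e^{tA}x_j,s_j\rangle=\tfrac12t^2\langle A^2x_j,s_j\rangle+O(t^3).$$

Since $\ell$ vanishes on $\mathrm{LL}(K)$, the identity lies in the kernel.

Suppose that $A\in\mathrm{LL}(K)$ and $\ell(A^2)=0$. The Cauchy–Schwarz inequality gives $\langle ABx_j,s_j\rangle=0$ for all $j$ and all $B\in\mathrm{LL}(K)$. This means that $AB\in\mathrm{LL}(K)$, so the whole algebra $\mathbb R[A]$ lies in $\mathrm{LL}(K)$.

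If $B\in\mathbb R[A]$ and $B^2=0$, then $I+tB$ preserves $K$ for all real $t$. Thus $BK\subseteq K\cap(-K)$ and $B=0$. So $\mathbb R[A]$ has no nonzero nilpotents, and it is a product of copies of $\mathbb R$ and $\mathbb C$. If $P\in\mathbb R[A]$ is idempotent, then $I-P=\lim_{t\to\infty}e^{-tP}$ maps $K$ into $K$, and likewise so does $P$. Then $K=PK\oplus(I-P)K$, which forces $P\in\{0,I\}$. Hence $\mathbb R[A]$ is $\mathbb R$ or $\mathbb C$. In the second case it contains $J$ with $J^2=-I$, and $e^{\pi J}=-I$ would preserve $K$. Therefore $A\in\mathbb RI$. □

For a subspace $U$ of $\mathrm{LL}(K)$, put $\tau(U):=\frac12(\dim U+1)$ if $I\in U$, and $\tau(U):=\frac12\dim U$ otherwise.

**Lemma 3** *Let $K_1,\dots,K_k$ be irreducible, let $U_i\subseteq\mathrm{LL}(K_i)$ be subspaces, and let $G\subseteq U_1\otimes\cdots\otimes U_k$ be an admissible subspace. Then $\dim G\le2\prod_i\tau(U_i)$. If every $U_i$ contains $I$, then $\dim G\le2\prod_i\tau(U_i)-1$.*

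*Proof* Write $U_i=\mathbb RI\oplus W_i$ if $I\in U_i$, and $U_i=W_i$ otherwise. Lemma 2 supplies functionals $\ell_i$ for which $(A,B):=\ell_i(AB)$ is an inner product on $W_i$. For $S\subseteq\{1,\dots,k\}$, let $W_S$ be the tensor product with $W_i$ in the positions $i\in S$ and $\mathbb RI$ elsewhere. We give it the product inner product. Then $\bigotimes_i U_i=\bigoplus_S W_S$, where $S$ runs over the sets that contain every $i$ with $I\notin U_i$. Write $Y=\sum_SY_S$ accordingly.

Fix such an $S$ with $q:=|S|\ge1$, and let $Y\in G$ satisfy $Y_T=0$ for all $T\supsetneq S$. Let $A\in W_S$ be a tensor product of unit vectors $A_i\in W_i$, $i\in S$. We claim that

$$(Y_S,A)^2\le2^{1-q}\,\|Y_S\|^2.\tag{2}$$

Define $\lambda:=\lambda_1\otimes\cdots\otimes\lambda_k$ on $\operatorname{End}(E)$ as follows. For $i\in S$, let $\lambda_i:=\ell_i$. For $i\notin S$, let $\lambda_i(X):=\langle Xx_i,s_i\rangle$, where $x_i\in K_i$, $s_i\in K_i^*$ and $\langle x_i,s_i\rangle=1$. Then $\lambda(X)\ge0$ whenever $XK_{\min}\subseteq K_{\max}$. Let $g_\varepsilon$ act as $e^{\varepsilon A_i}$ in the positions $i\in S$ and as $I$ elsewhere. It preserves $K_{\min}$, so

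$$\lambda\big(e^{t\varepsilon^qY}g_\varepsilon\big)\ge0\quad\text{for all real }t,\varepsilon.\tag{3}$$

For $i\in S$ and $B\in W_i$ we have $\ell_i(I)=\ell_i(B)=0$, and therefore

$$\ell_i(e^{\varepsilon A_i})=\tfrac12\varepsilon^2+O(\varepsilon^3),\qquad \ell_i(Be^{\varepsilon A_i})=\varepsilon\,(B,A_i)+O(\varepsilon^2).$$

Every $T\ne S$ with $Y_T\neq0$ misses an element of $S$. Consequently

$$\begin{aligned}\lambda(g_\varepsilon)&=2^{-q}\varepsilon^{2q}+O(\varepsilon^{2q+1}),\\ \lambda(Yg_\varepsilon)&=\varepsilon^q\,(Y_S,A)+O(\varepsilon^{q+1}),\\ \lambda(Y^2g_\varepsilon)&=\|Y_S\|^2+O(\varepsilon).\end{aligned}$$

For fixed $t$, the higher powers of $Y$ contribute $O(\varepsilon^{3q})$ to (3). Dividing (3) by $\varepsilon^{2q}$ and letting $\varepsilon\to0$, we obtain

$$2^{-q}+t\,(Y_S,A)+\tfrac12t^2\|Y_S\|^2\ge0\quad\text{for all real }t.$$

The discriminant of this quadratic gives (2).

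Now put $G_S:=\{Y_S:Y\in G,\ Y_T=0\text{ for all }T\supsetneq S\}$, and let $P$ be the orthogonal projection of $W_S$ onto $G_S$. Taking $Y_S=PA$ in (2) gives $\|PA\|^2\le2^{1-q}$. Summing over a product orthonormal basis of $W_S$, we find

$$\dim G_S\le2^{1-q}\dim W_S=2\prod_{i\in S}\tfrac12\dim W_i .$$

The set $S=\emptyset$ occurs exactly when every $U_i$ contains $I$, and then $\dim G_\emptyset\le1$, one less than the right-hand side.

Finally, impose on $G$ the equations $Y_S=0$ one at a time, beginning with the largest sets. Each step lowers the dimension by at most $\dim G_S$. Hence $\dim G\le\sum_S\dim G_S$, and summing the bounds proves the lemma. □

*Proof of Theorem 1* Split each $K_i$ into irreducible summands, taken mutually orthogonal. Then $E=\bigoplus_wE_w$, where $w$ runs over the $\prod_im(K_i)$ ways of choosing one summand from each factor. By Lemma 1, the elements of an admissible subspace $G$ are block diagonal for this decomposition. Their restrictions to $E_w$ form a subspace $G_w$ that is admissible for the chosen summands, and

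$$\dim G\le\sum_w\dim G_w.\tag{4}$$

Apply the second assertion of Lemma 3 to each $G_w$, with the $U_i$ equal to the full spaces of Lyapunov-like matrices. As the Lyapunov rank is additive, the sum of these bounds is the right-hand side of (1).

The Kronecker product identifies the real space $\mathcal H^{p_1}\otimes\cdots\otimes\mathcal H^{p_k}$ with $\mathcal H^{p_1\cdots p_k}$. It makes $\mathcal H_+^{p_1\cdots p_k}$ a tensor product of the $\mathcal H^{p_i}_+$, with Lyapunov rank $2\prod_ip_i^2-1$. This is equality in (1). Taking the direct sum over $w$ gives equality for direct sums of such cones. □

*Remark 1* A polyhedral cone has $\beta(K)=m(K)$ [6]. For polyhedral factors, (1) therefore says that $\beta(M)\le\prod_i\beta(K_i)$. Both $K_{\min}$ and $K_{\max}$ attain this value, being direct sums of that many cones. This agrees with [12].

## 4 Perfect tensor powers

A $k$th tensor power of a cone in $\mathbb R^n$ has dimension $n^k$. By [14, Theorem 1], it is perfect exactly when its Lyapunov rank is at least $n^k$.

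**Theorem 2** *Let $K$ be a proper cone in $\mathbb R^n$. Each of the following conditions implies the other two.*

(i) *$K$ is isomorphic to $\mathcal H_+^{p_1}\oplus\cdots\oplus\mathcal H_+^{p_m}$ for some $p_1,\dots,p_m\ge1$.*

(ii) *$K$ has a perfect $k$th tensor power for every $k\ge1$.*

(iii) *$K$ has a perfect $k$th tensor power for some $k\ge6n\ln n$.*

*If* (i) *fails, then for all $k\ge 1$ every $k$th tensor power $M$ of $K$ satisfies*

$$\beta(M)<n^3\left(n-\tfrac12\right)^k.\tag{5}$$

Theorem 1 alone cannot give this, since $\beta(K)$ may be of order $n^2$. We need five more lemmas. The first two handle cones that are not homogeneous. Lemma 4 is a version of the principle, familiar in probabilistic theories [3], that information about a nonclassical system cannot be obtained without disturbing it.

**Lemma 4** *Let $K_1,\dots,K_k$ be irreducible. Write $E=E'\otimes E''$, where $E'$ consists of the first $j$ factors, and let $e'=e_1\otimes\cdots\otimes e_j$ with $e_i\in\operatorname{int}K_i$. If $Y$ is admissible and $Y(e'\otimes w)=0$ for all $w\in E''$, then $Y\in\operatorname{End}(E')\otimes I$.*

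*Proof* Let $x=x_1\otimes\cdots\otimes x_j$ with $x_i\in K_i$, and let $y=y_{j+1}\otimes\cdots\otimes y_k$ with $y_i$ extreme in $K_i$. For large $c$, the vector $ce'-x$ lies in the minimal product of the first $j$ cones. Put $z:=e^{tY}(x\otimes y)$. Since $e^{tY}$ fixes $e'\otimes y$, both $z$ and $ce'\otimes y-z$ lie in $K_{\max}$.

Fix $i>j$, and pair all the other positions of $z$ with elements of the dual cones. The result is a vector $u\in K_i$ with $c'y_i-u\in K_i$ for some $c'\ge0$, so $u\in\mathbb Ry_i$. The dual cones span their spaces and $i>j$ was arbitrary. Hence $z\in E'\otimes y$. Differentiating at $t=0$ shows that $Y$ preserves $E'\otimes y$.

Write $Y=\sum_aX_a\otimes Z_a$ with the $X_a$ linearly independent. Then every such $y$ is an eigenvector of every $Z_a$. By irreducibility of $K_i$, the eigenvalue does not change when $y_i$ alone is changed. It is therefore the same for all $y$. These vectors span $E''$, so each $Z_a$ is a multiple of $I$. □

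**Lemma 5** *Let $K_1,\dots,K_k$ be irreducible, with $k\ge1$ and $\beta(K_i)\le b$. Let $e_i\in\operatorname{int}K_i$ and $d_i:=\dim(\mathrm{LL}(K_i)e_i)$. Then every admissible subspace $G$ has $\dim G\le kb\,d_1\cdots d_k$.*

*Proof* Let $G_j$ consist of the elements $Y'\otimes I$ of $G$ in which $Y'$ acts on the first $j$ factors. By Lemma 1, $\dim G_1\le b$. For $j\ge2$, send an element of $G_j$ to the linear map

$$v\mapsto Y'(e_1\otimes\cdots\otimes e_{j-1}\otimes v),\qquad v\in V_j.$$

By Lemma 1, these maps lie in a space of dimension $d_1\cdots d_{j-1}\,\beta(K_j)$. By Lemma 4, the elements sent to zero belong to $G_{j-1}$. Since all $d_i\ge1$, we get $\dim G_j\le\dim G_{j-1}+b\,d_1\cdots d_k$. As $G_k=G$, the lemma follows. □

We turn to a homogeneous cone $K\subseteq V$. By Vinberg's theory [18], $K^*$ is homogeneous too, and there is a decomposition

$$V=\bigoplus_{1\le p\le q\le r}V_{pq},\qquad V_{pp}=\mathbb Rc_p,\qquad 0\neq c_p\in K,\qquad e:=c_1+\cdots+c_r\in\operatorname{int}K,$$

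together with a Lie subalgebra

$$\mathcal T=\operatorname{span}\{H_1,\dots,H_r\}\oplus\bigoplus_{p<q}\mathcal T_{pq}$$

of $\mathrm{LL}(K)$ that has the following properties.

- $\mathcal T$ is triangular in a suitable basis of $V$.
- $H_j$ acts on $V_{pq}$ as the scalar $\frac12(\delta_{jp}+\delta_{jq})$.
- $[H_j,X]=\frac12(\delta_{jp}-\delta_{jq})X$ for $X\in\mathcal T_{pq}$, and $\mathcal T_{pq}e=V_{pq}$.

For $\mathcal S^r_+$, the algebra $\mathcal T$ consists of the maps $x\mapsto ax+xa^T$ with $a$ upper triangular.

Set $V_{qp}:=V_{pq}$ and $n_{pq}:=\dim V_{pq}$. A joint eigenvalue of the $H_j$ on $V$, or of the maps $[H_j,\cdot\,]$ on $\operatorname{End}(V)$, is called a *weight*. In terms of the standard basis $\epsilon_1,\dots,\epsilon_r$ of $\mathbb R^r$, the space $V_{pq}$ has weight $\frac12(\epsilon_p+\epsilon_q)$. Let $\mathcal L_0$ be the subspace of $\mathrm{LL}(K)$ of weight $0$. For $p\ne q$, let $\mathcal L_{pq}$ be the subspace of weight $\frac12(\epsilon_p-\epsilon_q)$. Elements of $\mathcal L_0$ preserve each $V_{pq}$, so they have the $c_p$ as eigenvectors.

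The characteristic function $\varphi(x):=\int_{K^*}\exp(-\langle x,s\rangle)\,ds$ satisfies $\varphi(gx)=\varphi(x)/|\det g|$ for automorphisms $g$ of $K$. The Hessian of $\log\varphi$ is positive definite, and $-\nabla\log\varphi$ takes values in $\operatorname{int}K^*$ [5, Section I.3]. We give $V$ the inner product defined by this Hessian at $e$. For $A\in\mathrm{LL}(K)$ we have $\langle\nabla\log\varphi(x),Ax\rangle=-\operatorname{trace}A$. Differentiating at $x=e$ gives $Ae+A^T\nabla\log\varphi(e)=0$. The case $A=I$ shows that $e=-\nabla\log\varphi(e)\in\operatorname{int}K^*$. Hence, for all $A\in\mathrm{LL}(K)$,

$$A^Te=Ae,\qquad\langle Ae,e\rangle=\operatorname{trace}A,\qquad Ae=0\ \Longrightarrow\ A^T=-A.\tag{6}$$

The implication holds because an automorphism fixing $e$ preserves the Hessian there.

The next lemma is essentially contained in [19]. We prove it in the form that we need.

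**Lemma 6** *Let $K$ be homogeneous.*

(a) *We have $\mathrm{LL}(K)=\mathcal L_0\oplus\bigoplus_{p\ne q}\mathcal L_{pq}$ and $\dim\mathcal L_{pq}\le n_{pq}$. For $p<q$, we have $\mathcal L_{pq}=\mathcal T_{pq}$.*

(b) *Suppose that $\dim\mathcal L_{pq}=n_{pq}$ for all $p\ne q$. Then $K$ is symmetric, and the $V_{pq}$ are the Peirce spaces of a Jordan frame.*

(c) *Under the hypothesis of* (b), *let $0\ne N\in\mathcal L_{pq}$. Then $X\mapsto[N,X]$ is injective on $\mathcal L_{qp}$. Moreover, there are a linear functional $\theta$ on $\mathcal L_{qp}$ and a vector $v$ such that*

$$[N,X]c_p=\theta(X)c_p,\qquad [N,X]e=\theta(X)v\qquad(X\in\mathcal L_{qp}).$$

*Proof* (a) A matrix of nonzero weight is nilpotent. By (6), $e$ is therefore orthogonal to $V_{pq}=\mathcal T_{pq}e$ for $p<q$. For $X\in\mathcal T_{pq}$ and $u\in V_{p'q'}$, the number $\langle Xe,u\rangle=\langle e,Xu\rangle$ can then be nonzero only if the weight of $Xu$ is some $\epsilon_j$. This forces $\{p',q'\}=\{p,q\}$. Also $\langle c_p,c_q\rangle=\langle H_pe,c_q\rangle=\langle e,H_pc_q\rangle=0$ for $p\ne q$. So the $V_{pq}$ are mutually orthogonal, the $H_j$ are symmetric, and transposition changes the sign of a weight.

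The space $\mathrm{LL}(K)$ is the sum of its weight spaces. Let $0\ne X\in\mathrm{LL}(K)$ have weight $\alpha\ne0$. Being nilpotent, $X$ is not skew-symmetric, so $Xe\ne0$ by (6). The weight of any nonzero component of $Xe=X^Te$ has both the form $\epsilon_q+\alpha$ and the form $\epsilon_p-\alpha$. Hence $\alpha=\frac12(\epsilon_p-\epsilon_q)$, which determines $p$ and $q$. It follows that

$$Xe=Xc_q\in V_{pq},\qquad Xc_j=0\ \text{ for }j\ne q\qquad(X\in\mathcal L_{pq}),\tag{7}$$

and that $X\mapsto Xe$ embeds $\mathcal L_{pq}$ in $V_{pq}$. Since $\mathcal T_{pq}e=V_{pq}$, this proves (a).

(b) Given $X\in\mathcal L_{pq}$, choose $X'\in\mathcal L_{qp}$ with $X'e=Xe$. Then $X-X'$ is skew-symmetric, and comparing weights gives $X^T=X'$. If $A\in\mathcal L_0$ and $Ac_j=a_jc_j$, then $A-\sum_ja_jH_j$ annihilates $e$ and is skew-symmetric. Thus $\mathrm{LL}(K)$ is closed under transposition, that is, $\mathrm{LL}(K^*)=\mathrm{LL}(K)$.

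The connected group with this Lie algebra is transitive on both $\operatorname{int}K$ and $\operatorname{int}K^*$. Both sets contain $e$, so $K=K^*$. In the associated Jordan algebra with unit $e$, multiplication by $u$ is the symmetric element of $\mathrm{LL}(K)$ that sends $e$ to $u$ [5, Section III.3]. So $H_j$ is multiplication by $c_j$. The $c_j$ therefore form a Jordan frame with Peirce spaces $V_{pq}$.

(c) The matrix $H:=[N,N^T]$ is a symmetric element of $\mathcal L_0$, hence a combination of the $H_j$. It is nonzero, because a nonzero nilpotent matrix is not normal. There is thus a number $a$ with $[H,N]=aN$ and $[H,X]=-aX$ for $X\in\mathcal L_{qp}$. In the trace norm,

$$a\|N\|^2=\|H\|^2>0,\qquad\|[N,X]\|^2-\|[N^T,X]\|^2=-\langle[H,X],X\rangle=a\|X\|^2 .$$

This proves injectivity.

By (7), the element $[N,X]$ of $\mathcal L_0$ annihilates $c_j$ for $j\notin\{p,q\}$. Let $\theta(X)$ and $\theta'(X)$ be its eigenvalues on $c_p$ and $c_q$. It has trace zero, so (6) gives $\theta(X)\|c_p\|^2+\theta'(X)\|c_q\|^2=0$. We may take $v:=c_p-(\|c_p\|^2/\|c_q\|^2)\,c_q$. □

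Now let $K_1,\dots,K_k$ be homogeneous. Let their algebras $\mathcal T_1,\dots,\mathcal T_k$ act on $E$, each in its own position. We call a subspace $G\subseteq\operatorname{End}(E)$ *stable* if $[\mathcal T_i,G]\subseteq G$ for every $i$. The next lemma is the reason that no invariance need be assumed of a tensor product. It is an instance of the real Borel fixed point theorem [17].

**Lemma 7** *For homogeneous factors and any admissible subspace $G$, there is a stable admissible subspace of the same dimension.*

*Proof* The Lie algebra $\mathcal T_1+\cdots+\mathcal T_k$ is triangular in a product basis of $E$. So it has a basis $X_1,X_2,\dots$ in which each $X_j$ normalizes the span of its predecessors. Suppose that $[X_i,G]\subseteq G$ for $i<j$. Since $e^{tX_j}$ preserves $K_{\min}$ and $K_{\max}$, the subspaces $G_t:=e^{tX_j}Ge^{-tX_j}$ are admissible. They also satisfy $[X_i,G_t]\subseteq G_t$ for $i<j$.

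The Plücker vector of $G_t$ is $e^{tZ}\omega$, where $\omega$ is that of $G$ and $Z$ is induced by $[X_j,\cdot\,]$. The eigenvalues of $Z$ are real. The leading term of $e^{tZ}\omega$ shows that the line through this vector converges to an eigenline of $Z$ as $t\to\infty$. Thus $G_t$ converges in the Grassmannian to a subspace invariant under $[X_j,\cdot\,]$. Admissibility and invariance under the earlier $[X_i,\cdot\,]$ pass to the limit. Induction on $j$ completes the proof. □

To each irreducible homogeneous cone $K$ of dimension $n$ we attach a subspace $U\subseteq\mathrm{LL}(K)$ and a number $\sigma$. We use the first of the following cases that applies.

**(I)** $K$ is isomorphic to some $\mathcal H^p_+$ or $\mathcal S^p_+$. Put $U:=\mathrm{LL}(K)$ and $\sigma:=\tau(U)$. For $\mathcal H^p_+$ we get $\sigma=p^2=n$. For $\mathcal S^p_+$ we get $\sigma=n-\frac12(p-1)$.

**(II)** $\dim\mathcal L_{pq}<n_{pq}$ for some $p\ne q$. Put $U:=\bigoplus_{p\ne q}\mathcal L_{pq}$ and $\sigma:=\tau(U)+r$. Here $\dim U\le2(n-r)-1$, so $\sigma\le n-\frac12$.

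**(III)** In the remaining case, Lemma 6(b) applies. By the classification of irreducible symmetric cones [5, Chapter V], $r\ge2$ and the $n_{pq}$ with $p\ne q$ have a common value $d\ge3$. (The cases $r=1$, $d=1$ and $d=2$ belong to (I).) Put $U:=\bigoplus_{p<q}\mathcal L_{pq}$ and $\sigma:=\tau(U)+r+\binom r2$. Then $\sigma=n-(\frac d2-1)\binom r2$.

In summary,

$$\sigma=n\ \text{ if }K\text{ is isomorphic to some }\mathcal H^p_+,\qquad\sigma\le n-\tfrac12\ \text{ otherwise.}\tag{8}$$

**Lemma 8** *Let $K_1,\dots,K_k$ be irreducible and homogeneous, with $\beta(K_i)\le b$ and attached numbers $\sigma_i$. Then every admissible subspace $G$ has $\dim G\le(b+2)\,\sigma_1\cdots\sigma_k$.*

*Proof* Let $U_i$ be the attached subspaces, and let $J$ be a set of positions whose cones are of type (II) or (III). Put $R_i:=\mathrm{LL}(K_i)$ for $i\in J$ and $R_i:=U_i$ for $i\notin J$. Define

$$R:=R_1\otimes\cdots\otimes R_k,\qquad \Pi:=\prod_{i\in J}\sigma_i\prod_{i\notin J}\tau(U_i),$$

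and let $\delta:=1$ if $I\in R$ and $\delta:=0$ otherwise. We claim that every stable admissible $G$ satisfies

$$\dim(G\cap R)\le(b+2)\Pi-b\delta.\tag{9}$$

Taking $J$ as large as possible and using Lemmas 1 and 7 then proves the lemma.

We prove (9) by induction on $|J|$, for all lists of factors at once. If $J=\emptyset$, Lemma 3 bounds the left-hand side by $2\Pi$. This suffices, because $\delta=1$ implies $\Pi\ge1$.

For the inductive step, reorder the factors so that $1\in J$. Write $E=V_1\otimes E''$, $R=\mathrm{LL}(K_1)\otimes R''$ and $\Pi=\sigma_1\Pi''$, and put $D:=(b+2)\Pi''$. Note that $\delta=1$ exactly when $I\in R''$. The symbols $r,c_j,e,\mathcal L_0,\mathcal L_{pq}$ now refer to $K_1$, and $r\ge2$. By stability, $G\cap R$ splits according to the weight in the first position. It is therefore the direct sum of

$$G\cap(U_1\otimes R''),\qquad G\cap(\mathcal L_0\otimes R''),$$

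and, in case (III) only, the $\binom r2$ spaces $G\cap(\mathcal L_{qp}\otimes R'')$ with $p<q$. We bound these in turn.

The induction hypothesis for $J\setminus\{1\}$ gives

$$\dim\big(G\cap(U_1\otimes R'')\big)\le\tau(U_1)D.\tag{10}$$

Next put $G_0:=G\cap(\mathcal L_0\otimes\operatorname{End}(E''))$. For $Y\in G_0$, define $\rho_j(Y)\in\operatorname{End}(E'')$ by

$$Y(c_j\otimes w)=c_j\otimes\rho_j(Y)w.$$

Then $e^{tY}(c_j\otimes w)=c_j\otimes e^{t\rho_j(Y)}w$. As $0\ne c_j\in K_1$, the space $\rho_j(G_0)$ is admissible for $K_2,\dots,K_k$. It is also stable, because $\rho_j$ commutes with taking brackets in the other positions. By the induction hypothesis,

$$\dim\big(\rho_j(G_0)\cap R''\big)\le D-b\delta.\tag{11}$$

Let $\mathcal N$ be the space of all $Y\in G\cap(\mathcal L_0\otimes R'')$ that vanish on $e\otimes E''$. By Lemma 4, $\mathcal N\subseteq\mathcal L_0\otimes I$. In particular $\mathcal N=\{0\}$ unless $I\in R''$, and so $\dim\mathcal N\le b\delta$. On $G\cap(\mathcal L_0\otimes R'')$, the maps $\rho_1,\dots,\rho_r$ take values in $R''$, and their common kernel lies in $\mathcal N$. Hence (11) gives

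$$\dim\big(G\cap(\mathcal L_0\otimes R'')\big)\le r(D-b\delta)+b\delta\le rD-b\delta.\tag{12}$$

Finally, in case (III), let $p<q$ and fix $0\ne N\in\mathcal L_{pq}\subseteq\mathcal T_1$. For $Y=\sum_aX_a\otimes Z_a$ in $G\cap(\mathcal L_{qp}\otimes R'')$, stability shows that

$$Y^+:=[N\otimes I,Y]=\sum_a[N,X_a]\otimes Z_a$$

lies in $G\cap(\mathcal L_0\otimes R'')$. By Lemma 6(c), the map $Y\mapsto Y^+$ is injective, and

$$\rho_p(Y^+)=\sum_a\theta(X_a)Z_a,\qquad Y^+(e\otimes w)=v\otimes\rho_p(Y^+)w .$$

So the single condition $\rho_p(Y^+)=0$ puts $Y^+$ in $\mathcal N$. Using (11) again, we get

$$\dim\big(G\cap(\mathcal L_{qp}\otimes R'')\big)\le(D-b\delta)+b\delta=D.\tag{13}$$

Adding (10), (12) and, in case (III), the $\binom r2$ inequalities (13), we obtain $\dim(G\cap R)\le\sigma_1D-b\delta$. This is (9). □

*Proof of Theorem 2* If (i) holds, the equality case of Theorem 1 provides a $k$th tensor power with Lyapunov rank $2n^k-m^k\ge n^k$. Thus (i) implies (ii). Clearly (ii) implies (iii).

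Suppose now that (i) fails, and let $M$ be a $k$th tensor power of $K$. Cones of dimension at most two are isomorphic to orthants, so $n\ge3$. Put $b:=\beta(K)$. Then $1\le b\le(n-1)^2$ by [14, Theorem 2]. Let $K^1,\dots,K^m$ be the irreducible summands of $K$, each of which has Lyapunov rank at most $b$.

Assume first that some summand is not homogeneous. It has an interior point whose images under its Lyapunov-like matrices fill only a proper subspace of its span. Otherwise every orbit in its connected interior would be open, and there would be a single orbit. We can therefore choose interior points of the summands so that the dimensions $d^1,\dots,d^m$ in Lemma 5 add up to at most $n-1$. By (4) and Lemma 5,

$$\beta(M)\le kb\,(d^1+\cdots+d^m)^k\le kb\,(n-1)^k\le nb\left(n-\tfrac12\right)^k .$$

The last step uses $k\big(1-\frac1{2n-1}\big)^k\le k\exp\big(-\frac k{2n-1}\big)\le n$.

Assume next that all the summands are homogeneous. At least one is not a complex positive semidefinite cone. By (8), their attached numbers $\sigma^1,\dots,\sigma^m$ add up to at most $n-\frac12$. By (4) and Lemma 8,

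$$\beta(M)\le(b+2)(\sigma^1+\cdots+\sigma^m)^k\le nb\left(n-\tfrac12\right)^k .$$

Since $nb<n^3$, we have (5) in both cases. For $k\ge6n\ln n$ it gives

$$\beta(M)<n^3\exp\!\big(-\tfrac k{2n}\big)\,n^k\le n^k,$$

so $M$ is not perfect. Hence (iii) implies (i). □

**Corollary 1** *Let $\mathcal C$ be a class of perfect cones in which every member has a tensor square isomorphic to a member. Then every cone in $\mathcal C$ is isomorphic to a direct sum of complex positive semidefinite cones. These direct sums themselves form such a class.*

*Proof* A tensor square of a $k$th tensor power of $K$ is a $2k$th tensor power of $K$. So each member of $\mathcal C$ has perfect tensor powers of orders $2,4,8,\dots$, and Theorem 2 applies. The last assertion follows from the Kronecker construction in the proof of Theorem 1. □

*Remark 2* One perfect tensor square does not imply (i), even for an irreducible cone. Let $V:=\{x\in\mathcal H^3:x_{12}=0\}$ and $K:=V\cap\mathcal H^3_+$. This cone is irreducible of dimension $7$, so (i) fails. Every element of $K^*$ extends to a positive functional on $\mathcal H^3$, and hence $M:=V^{\otimes k}\cap\mathcal H_+^{3^k}$ is a $k$th tensor power of $K$.

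Let $\mathcal A$ be the five-dimensional complex algebra of lower triangular $3\times3$ matrices whose $(2,1)$ entry is zero. For $a\in\mathcal A^{\otimes k}$, the map $z\mapsto az+za^*$ preserves $V^{\otimes k}$ and is Lyapunov-like on $M$. It vanishes only for $a\in i\mathbb RI$, since $V^{\otimes k}$ contains $I$ and generates the full matrix algebra. Thus $\beta(M)\ge2\cdot5^k-1$, which equals $7^2$ when $k=2$. The example also shows that $\beta(M)$ can grow exponentially in $k$ for an irreducible cone that violates (i).

*Remark 3* The order $6n\ln n$ in (iii) is optimal up to a factor of order $\ln n$. Take $K:=\mathbb R_+^{n-3}\oplus\mathcal S^2_+$, which violates (i). Its minimal $k$th tensor power is a direct sum of $(n-2)^k$ cones, and one that involves $j$ copies of $\mathcal S^2_+$ has Lyapunov rank at least $1+3j$. For $k\le n/6$ it follows that

$$\beta(K_{\min})\ge(n-2)^k\Big(1+\frac{3k}{n-2}\Big)\ge n^k\Big(1-\frac{2k}n\Big)\Big(1+\frac{3k}n\Big)\ge n^k .$$

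We do not know whether the logarithm can be removed, or whether the base $n-\frac12$ in (5) can be lowered.

## References

1. H. Barnum, C. Ududec, and J. van de Wetering. Self-duality and Jordan structure of quantum theory follow from homogeneity and pure transitivity. arXiv:2306.00362.
2. H. Barnum and A. Wilce. Local tomography and the Jordan structure of quantum theory. Foundations of Physics, 44 (2014) 192-212.
3. J. Barrett. Information processing in generalized probabilistic theories. Physical Review A, 75 (2007) 032304.
4. G. de la Torre, Ll. Masanes, A.J. Short, and M.P. Müller. Deriving quantum theory from its local structure and reversibility. Physical Review Letters, 109 (2012) 090403.
5. J. Faraut and A. Korányi. Analysis on Symmetric Cones. Oxford University Press, Oxford, 1994.
6. M.S. Gowda and J. Tao. On the bilinearity rank of a proper cone and Lyapunov-like transformations. Mathematical Programming, 147 (2014) 155-170.
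7. H. Hanche-Olsen. JB-algebras with tensor products are $C^*$-algebras. In Lecture Notes in Mathematics 1132, Springer, Berlin, 1985, 223-229.
8. M. Krumm and M.P. Müller. Quantum computation is the unique reversible circuit model for which bits are balls. npj Quantum Information, 5 (2019) 7.
9. Y. Lin, S.B. Lindstrom, B.F. Lourenço, and T.K. Pong. Generalized power cones: optimal error bounds and automorphisms. SIAM Journal on Optimization, 34 (2024) 1316-1340.
10. R. Loewy and H. Schneider. Indecomposable cones. Linear Algebra and its Applications, 11 (1975) 235-245.
11. Ll. Masanes, M.P. Müller, D. Pérez-García, and R. Augusiak. Entanglement and the three-dimensionality of the Bloch ball. Journal of Mathematical Physics, 55 (2014) 122203.
12. M. Orlitzky. Lyapunov rank of polyhedral positive operators. Linear and Multilinear Algebra, 66 (2018) 992-1000.
13. M. Orlitzky. Tight bounds on Lyapunov rank. Optimization Letters, 16 (2022) 723-728.
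14. M. Orlitzky and M.S. Gowda. An improved bound for the Lyapunov rank of a proper cone. Optimization Letters, 10 (2016) 11-17.
15. G. Rudolf, N. Noyan, D. Papp, and F. Alizadeh. Bilinear optimality constraints for the cone of positive polynomials. Mathematical Programming, Series B, 129 (2011) 5-31.
16. R. Sznajder. The Lyapunov rank of extended second order cones. Journal of Global Optimization, 66 (2016) 585-593.
17. E.B. Vinberg. The Morozov-Borel theorem for real Lie groups. Soviet Mathematics Doklady, 2 (1961) 1416-1419.
18. E.B. Vinberg. The theory of convex homogeneous cones. Transactions of the Moscow Mathematical Society, 12 (1963) 340-403.
19. E.B. Vinberg. The structure of the group of automorphisms of a homogeneous convex cone. Transactions of the Moscow Mathematical Society, 13 (1965) 63-93.
20. Bayesian retrodiction singles out quantum theory. Preprint, arXiv:2612.22818, 2026.
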